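# The Space Complexity of Approximating Logistic Loss on Sparse Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the space needed to approximate logistic loss at an arbitrary fixed parameter vector when each data point has at most $s$ non-zero features out of $d$. Let $\epsilon$ be the relative error and $\mu$ the classification complexity measure of Munteanu et al. For every constant $s\ge2$ and $d\ge 2s(\mu/\epsilon^2)^{1/s}$, the answer is $\tilde\Theta\big(d\,(\mu/\epsilon^2)^{1-1/s}\big)$ bits. The upper bound is attained by a coreset and requires no assumption on the conditioning of the data. It improves polynomially, in both $\mu$ and $1/\epsilon$, on the $\tilde O(d\mu/\epsilon^2)$ bound of importance sampling. Thus the savings known for for-each sketches of graph cuts extend to all sparse matrices. As a consequence, we also show that the optimal for-each cut sketch of a rank-$r$ hypergraph on $d$ vertices has $\tilde\Theta(d/\epsilon^{2-1/\lfloor r/2\rfloor})$ bits.

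## 1 Introduction

Logistic regression is the standard model for a binary outcome, and many of its largest instances are sparse. A record made of $s$ categorical attributes, such as a user, an item and a location, has only $s$ non-zero features, however many values the attributes can take. A paired comparison has two. We ask how far such data can be compressed while preserving the loss.

For a data matrix $\mathbf X\in\mathbb R^{n\times d}$ with rows $\mathbf x_i^T$ and labels $\mathbf y\in\{-1,1\}^n$, the logistic loss is
$$\mathcal L(\beta)=\sum_{i=1}^n\phi(-\mathbf y_i\mathbf x_i^T\beta),\qquad \phi(t)=\ln(1+e^t).$$
A *coreset* keeps some of these terms and gives them non-negative weights. Its size depends on the following quantity.

**Definition 1** (Classification complexity measure [19]). Let $\mathbf D_{\mathbf y}=\operatorname{diag}(\mathbf y)$, and let superscripts $\pm$ denote positive and negative parts. Then
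$$\mu_{\mathbf y}(\mathbf X)=\sup_{\mathbf X\beta\ne0}\frac{\|(\mathbf D_{\mathbf y}\mathbf X\beta)^+\|_1}{\|(\mathbf D_{\mathbf y}\mathbf X\beta)^-\|_1}.$$

**Definition 2.** A randomized data structure $\tilde{\mathcal L}$ is a *for-each $\epsilon$-approximation* if, for every fixed $\beta$, with probability at least $2/3$,
$$(1-\epsilon)\mathcal L(\beta)\le\tilde{\mathcal L}(\beta)\le(1+\epsilon)\mathcal L(\beta).\tag{1}$$
It is a *for-all* approximation if, with that probability, (1) holds at all $\beta$ simultaneously.

The median of $O(\log q)$ independent for-each structures answers any $q$ queries chosen independently of them.

When $\mu_{\mathbf y}(\mathbf X)\le\mu$, importance sampling gives a for-all coreset with $\tilde O(d\mu/\epsilon^2)$ rows [18]. Dexter, Drineas and Khanna [9] proved that general data structures need $\tilde\Omega(d/\epsilon^2)$ bits for the for-all guarantee and $\tilde\Omega(d\mu)$ bits even for the for-each guarantee. They left open the joint dependence on $\mu$ and $\epsilon$, and raised the roles of sparsity and of the for-each guarantee.

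Their hard instances are already sparse, with polylogarithmically many non-zeros per row. We show that with any constant number of non-zeros, the for-each guarantee permits space sublinear in $\mu$ and subquadratic in $1/\epsilon$. We also find the exact exponents.

### 1.1 Our contributions

- For every constant $s\ge2$, every data set with $s$-sparse rows has a for-each coreset of size $\tilde O\big(d(\mu/\epsilon^2)^{1-1/s}+\mu/\epsilon^2\big)$ (Theorem 3). The non-zero entries are arbitrary numbers of logarithmic bit length, and an intercept does not count towards $s$.
- Every data structure needs $\tilde\Omega\big(d(\mu/\epsilon^2)^{1-1/s}\big)$ bits, even for binary features (Theorem 1). The bounds match once $d\ge2s(\mu/\epsilon^2)^{1/s}$. For example, three features per record cost $\tilde\Theta(d\mu^{2/3}/\epsilon^{4/3})$ bits.
- The main step is a structure theorem for sparse matrices (Theorem 2). On a large set of rows, the vector of individual losses stays close to one fixed subspace of small dimension, for every $\beta$.
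- We obtain sketches for sparse $\ell_1$ regression and tight bounds for hypergraph cut sketches (Section 4).

### 1.2 Related work

Coresets governed by $\mu$ were introduced in [19] and improved in [16, 18]. For the related problem of sketching $\|\mathbf X\beta\|_1$, Li, Wang and Woodruff [15] proved an $\tilde\Omega(d/\epsilon^2)$ bound, and Li [13] recently proved $\tilde\Omega(d^2/\epsilon^2)$ in the for-all model. Exponents of $1/\epsilon$ below two are known when $d$ itself is constant [3, 14].

The closest work concerns graphs. If every row has the form $\mathbf e_u-\mathbf e_v$, then $\|(\mathbf X\beta)^+\|_1$ extends the directed cut function, and $\mu$ is the balance of the graph. Andoni et al. [1] found for-each sketches of $\tilde O(d/\epsilon)$ bits for undirected cuts. Cen et al. [5] obtained $\tilde O(d\sqrt\mu/\epsilon)$ for directed cuts. Cheng et al. [7] proved this optimal and showed that the for-all guarantee needs $\Omega(d\mu/\epsilon^2)$ bits, so fixing the query is essential. Our lower bound extends their Hadamard encoding from graphs to $s$-tuples.

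Those upper bounds rely on graph decompositions, which have no evident counterpart for a general matrix. To our knowledge, no polynomial improvement on $d\mu/\epsilon^2$ was known for general $s$-sparse rows, nor on $d/\epsilon^2$ [6] for hypergraphs of rank at least four.

Several of our steps adapt known ideas. Sampling under exact linear constraints is used for graph sketches in [8, 12] and for zonotopes in [3]. We implement it by Rothvoss's Gaussian projection [20]. Lemma 1 combines outlier removal [10] with a regularization in the spirit of Füredi's delta-system method [11]. Lemma 2 is a quantitative $\ell_1$ relative of the rank bound for design matrices [2].

### 1.3 Notation

Entries of $\mathbf X$ are integers of magnitude $\operatorname{poly}(nd)$. This covers fixed-point data, since a common scale can be absorbed in $\beta$. Outside Section 2 we absorb the labels into the rows, so that $\mathcal L(\beta)=\sum_i\phi(\mathbf x_i^T\beta)$. The ReLU loss $\mathcal R(\beta)$ is obtained by replacing $\phi(t)$ with $t^+$. Since $0\le\phi(t)-t^+\le1$,
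$$0\le\mathcal L(t\beta)/t-\mathcal R(\beta)\le n/t\qquad(t>0).\tag{2}$$
The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(nd\mu/\epsilon)$, with constants and exponents depending only on $s$. Standard facts are listed in Appendix A, and the lemmas are proved in Appendix B.

## 2 Space complexity lower bound

As in [9], we reduce from INDEX and use (2) to pass to the ReLU loss. The factor $\mu$ lets a query switch off most of the data. The accuracy $\epsilon$ lets it read a Fourier coefficient of what remains.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $s\ge2$, $\mu\ge2$, $0<\epsilon\le c/s^3$ and $d\ge2s(\mu/\epsilon^2)^{1/s}$. Any for-each $\epsilon$-approximation for data with $\mathbf X\in\{0,1\}^{n\times d}$, $s$ ones per row, $n\le\operatorname{poly}(d\mu/\epsilon)$ and $\mu_{\mathbf y}(\mathbf X)\le\mu$ requires*
$$\Omega\left(\frac{d\,(\mu/\epsilon^2)^{1-1/s}}{s^8\log(1/\epsilon)}\right)\ \text{bits.}$$

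*Proof.* Let $M\in(\mu/2,\mu]$ be a power of two. Let $H$ be the largest power of two for which $G=\lceil\sqrt{2H\ln(200H)}\rceil$ is at most $c'/(\epsilon s^3)$, where $c'$ is a small constant. Then $H\le\epsilon^{-2}$ and $H=\Omega(\epsilon^{-2}/(s^6\log(1/\epsilon)))$.

Consider strings $(a,v)\in\{0,1\}^{\log_2M}\times\{0,1\}^{\log_2H}$. Divide their bit positions as evenly as possible into $s$ groups, and write $(a_l,v_l)$ for the substring in group $l$. Create one column for each group and each value of its substring. This takes at most $2s(MH)^{1/s}$ columns. Each string now defines a row with $s$ ones.

To encode $MH$ uniform signs $\sigma(a,r)$, put
$$g(a,v)=\sum_r\sigma(a,r)(-1)^{\langle r,v\rangle}.$$
For a given $a$, Hoeffding's inequality gives $\max_v|g(a,v)|\le G$ with probability at least $0.99$. If this fails, replace $g(a,\cdot)$ by zero. Include row $(a,v)$ exactly $M(3G+g(a,v))$ times with label $-1$ and $4G$ times with label $+1$. The ratio of these multiplicities lies in $[1,M]$, so $\mu_{\mathbf y}(\mathbf X)\le\mu$.

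To recover $\sigma(a,r)$, use queries $\beta^k$ for $k=-1,\dots,s-1$. The coordinate of $\beta^k$ for substring $(a',v')$ of group $l$ is
$$(\langle r_l,v'\rangle\bmod2)-(s+1)\mathbf 1[a'\ne a_l]-k\,\mathbf 1[l=1].$$
Row $(a,v)$ has inner product $j-k$ with $\beta^k$, where $0\le j\le s$ and $j\equiv\langle r,v\rangle\pmod 2$. Rows with a different first component have non-positive inner product. All inner products have magnitude $O(s^2)$, and hence $\mathcal R(\beta^k)=O(s^2MGH)$.

For $j\in\{0,\dots,s\}$ we have $(-1)^j=\sum_k\lambda_k(j-k)^+$ with $(\lambda_k)=(1,-3,4,-4,\dots)$. Therefore, unless $g(a,\cdot)$ was replaced,
$$\sum_k\lambda_k\mathcal R(\beta^k)=MH\,\sigma(a,r)+(\text{a term independent of }\sigma).$$
By (2), large multiples of the queries let us estimate this sum within $O(\epsilon s^3MGH)<MH$. With $O(\log s)$ independent copies of the data structure, all $s+1$ estimates succeed with probability $0.99$, and we recover the sign.

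Finally, place $\lfloor d/(2s(MH)^{1/s})\rfloor$ independent instances on disjoint columns. Instances that are not queried contribute zero to $\mathcal R$. We have solved INDEX on at least $d(MH)^{1-1/s}/(4s)$ bits, which proves the bound. ∎

The loss in Theorem 1 is only polynomial in $s$. In particular, any polynomial benefit of sparsity disappears when $s$ is of order $\log(\mu/\epsilon)$.

## 3 A matching upper bound

We remove rows by repeatedly perturbing their weights at random. If the perturbation is orthogonal to a subspace $W$, the variance of the loss is controlled by the distance from $W$ to the vector of individual losses. Our task is to find a good $W$.

We group rows that share columns and fit $\mathbf X\beta$ by least squares within each group. When the groups overlap little, the sum of these fits is close to $\mathbf X\beta$, even if $\mathbf X$ is badly conditioned. When two families of groups overlap heavily, we replace them by their intersections. We also subdivide groups so that a fit is typically either small or of one sign, in which case its positive part is small or linear.

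### 3.1 Grouping the rows

Fix $s\ge2$. Let $A\in\mathbb Z^{N\times d}$ have $s$-sparse rows and entries of magnitude at most $\Delta$, and let $\ell\ge\log_2(4Nd\Delta)$. We write $X\lesssim Y$ if $X\le\ell^{C}Y$ for a constant $C$ depending only on $s$. We write $O^*(Y)$ for a quantity whose absolute value is $\lesssim Y$.

Choose powers of two $D\le N/d$ and $\eta_*\le1/D$ such that
$$\Lambda:=D^s\eta_*^{\,s-1}\ge\ell^{C_0},\tag{3}$$
where $C_0=C_0(s)$ is sufficiently large. No hidden factor below depends on $C_0$.

Write
$$(A\beta)_i=\sum_{l=1}^sa_{il}\beta_{v_l(i)}$$
with all $a_{il}\ne0$, padding short rows with a dummy column whose parameter is zero. We call $l$ a *position*. By pigeonholing, keep $\gtrsim N$ rows so that, in each position, all coefficients have the same sign and are within a factor two of each other.

For a non-empty $B\subseteq[s]$ and a power of two $\eta\in[\eta_*,1/D]$, define
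$$c_B(\eta)=D(D\eta)^{|B|-1}\ge\Lambda.$$
For disjoint $B,B'$,
$$c_{B\cup B'}(\eta)=\eta\,c_B(\eta)\,c_{B'}(\eta).\tag{4}$$

**Definition 3.** A *frame at level $\eta$* consists of a set $J$ of $\gtrsim N$ rows, a partition of $[s]$ into *blocks*, and, for each block $B$, a partition of $J$ into $\lesssim N/c_B(\eta)$ *cells*. Rows in one cell of $B$ must use the same column $v_l$ for each $l\in B$.

A cell always carries the label of its block. For a cell $K$ of $B$, let $V_K\subseteq\mathbb R^K$ be the span of the vectors $(a_{il})_{i\in K}$ with $l\in B$. Let $\Pi_K$ be the orthogonal projection onto $V_K$, and let $\Pi_B$ be the block-diagonal matrix formed by these projections. *Merging* two blocks replaces them by their union, whose cells are the non-empty intersections of their cells.

**Lemma 1** (Regular frames). *By discarding rows, splitting cells and merging blocks, any frame at level $\eta$ can be turned into a frame at the same level with the following properties. Here $c_B=c_B(\eta)$. The number $\kappa\le\eta$ is zero if there is one block, and a power of two otherwise.*

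*(a) Each cell $K$ of $B$ satisfies $c_B\lesssim|K|\le c_B$, and all entries of $\Pi_K$ are $O^*(1/|K|)$.*

*(b) Cells $K,K'$ of distinct blocks $B,B'$ satisfy $|K\cap K'|\le\kappa c_Bc_{B'}$.*

*(c) If there are at least two blocks, some pair $B,B'$ has $\lesssim N/(\kappa c_Bc_{B'})$ non-empty intersections of cells.*

*No blocks are merged if $\eta=1/D$.*

We call such a frame *regular with overlap $\kappa$*. The next lemma takes the place of a graph decomposition.

**Lemma 2** (Local fits). *In a regular frame with overlap $\kappa$, there is a set $J'\subseteq J$ with $|J'|\ge|J|/2$ such that, for every $z=A\beta$ and every $i\in J'$,*
$$z_i=\sum_B(\Pi_Bz_J)_i+O^*(\kappa\|z\|_1).$$

Each $V_K$ contains a vector $u_K$ with entries in $[1,2]$, namely a rescaled coefficient vector. We subdivide cells so that every element of $V_K$ is nearly a multiple of $u_K$ on each piece.

**Lemma 3** (Subdivision). *Given a regular frame at level $\eta$ and the set $J'$, there are a power of two $\theta\in[\max(\kappa,\eta_*),\eta]$ and a frame at level $\theta$, on a subset of $J'$ and with the same blocks. Its cells, called subcells, are contained in the old cells and satisfy the following.*

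*(d) Subcells $S,S'$ of distinct blocks satisfy $|S\cap S'|\lesssim\theta|S||S'|$.*

*(e) If $S$ is a subcell of $K$ and $g\in V_K$, then $g/u_K$ varies by $O^*((\theta/\eta)\|g\|_\infty)$ on $S$.*

*(f) Either $\theta=\eta_*$, or merging some two blocks gives a frame at level $\theta$.*

### 3.2 Approximating the losses by a subspace

**Theorem 2.** *Under (3), there are a set $J$ of $\gtrsim N$ rows and a subspace $W\subseteq\mathbb R^J$ of dimension $\lesssim N/\Lambda$ with the following property. If $z=A\beta$ satisfies $\|z\|_1\le1$, and $f\in\mathbb R^N_{\ge0}$ satisfies $\|f-z^+\|_\infty\le\eta_*$, then*
$$\operatorname{dist}_2(f_J,W)^2\lesssim\eta_*\|f\|_1.$$

Condition (3) allows $\eta_*\approx(d/N)^{s/(s-1)}$. The corresponding factor for independent importance sampling is $d/N$.

*Proof.* Start at level $1/D$ with singleton blocks, grouping the rows in each position by their column. Each block has at most $d+1\lesssim N/D$ cells, so this is a frame.

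A *phase* applies Lemmas 1, 2 and 3 in turn. If $\theta=\eta_*$, we stop. Otherwise we merge the two blocks given by (f) and begin another phase. There are at most $s$ phases, so all hidden factors remain powers of $\ell$ depending only on $s$.

Let $J$ be the final row set, and let $W$ be the sum of the spaces $V_S$ over the final subcells. Then $\dim W\lesssim N/\Lambda$. None of these choices depends on $z$ or $f$.

Now fix $z$ and $f$, and put $F=\|f\|_1$. Call a vector *definite* if it has constant sign and its largest absolute entry is $\lesssim$ its smallest. We will use the following observation:

$(*)$ A definite vector plus an entrywise error $O^*(t)$ is either definite or entrywise $O^*(t)$.

For a cell $K$ of the regular frame in a phase at level $\eta$, put $g_K=\Pi_Kz_K$. We prove the following invariant.

**Invariant.** *There are numbers $e_K\ge0$ with $\sum_K|K|e_K^2\lesssim\eta F$ such that every $g_K$ is definite or has $\|g_K\|_\infty\lesssim\eta+e_K$.*

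In the first phase all blocks are singletons. Each $g_K$ is then a multiple of $u_K$, so we may take $e_K=0$. Assume the invariant in the current phase.

**Step 1: pass to subcells.** For a subcell $S$ of $K$, let $g_S$ be the restriction of $g_K$. Put $\alpha_S=\|g_S\|_\infty$ and $e_S=(\theta/\eta)e_K$. Restrictions of definite vectors are definite. For the other cells, (e) and $(*)$ apply. Hence
$$g_S\text{ is definite or }\alpha_S\lesssim\theta+e_S,\qquad\text{and}\qquad\sum_S|S|e_S^2\lesssim\theta F.\tag{5}$$
By (a), $\|g_K\|_\infty\lesssim\|z_K\|_1/|K|$. Together with Lemma 2 and $\kappa\le\theta$, this gives
$$\sum_S|S|\alpha_S\lesssim1,\qquad z_i=\sum_{S\ni i}g_S(i)+O^*(\theta)\tag{6}$$
for every remaining row $i$.

**Step 2: charge positive subcells to $f$.** Call $S$ *positive* if $g_S$ is definite and positive and $\alpha_S\ge h\theta$, where $h$ is a sufficiently large power of $\ell$. Call $S$ *negative* if $g_S$ is definite and negative. All other subcells have $\alpha_S\lesssim\theta+e_S$.

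By (d) and (6), the average absolute contribution of the other blocks on a subcell $S$ is at most
$$\sum_{S'}\frac{|S\cap S'|}{|S|}\,\alpha_{S'}\lesssim\theta.$$
Since $f_i\ge z_i-\eta_*$, the choice of $h$ ensures that $\sum_{i\in S}f_i\gtrsim|S|\alpha_S$ for positive $S$. Each row lies in at most $s$ subcells, so
$$\sum_{S\text{ positive}}|S|\alpha_S\lesssim F.\tag{7}$$

**Step 3: bound cancellation.** Define $\delta_i\ge0$ by
$$\delta_i^2=\sum_{S\ni i}e_S^2+\sum_{\substack{S\ni i\\S\text{ positive}}}\ \sum_{\substack{S'\ni i\\S'\ne S}}\alpha_S\alpha_{S'}.$$
By (d) and (5)–(7),
$$\sum_i\delta_i^2\lesssim\theta F+\theta\Big(\sum_{S\text{ positive}}|S|\alpha_S\Big)\Big(\sum_{S'}|S'|\alpha_{S'}\Big)\lesssim\theta F.\tag{8}$$

Take any collection of subcells containing a row $i$. On their common intersection, let $P$ be the sum of $g_S$ over the positive members and $-Q$ the sum over the negative members. Both $P$ and $Q$ are non-negative and definite, possibly zero. By the definition of $\delta_i$, throughout this intersection,
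$$\sum_Sg_S=P-Q+O^*(\theta+\delta_i),\qquad\min(\|P\|_\infty,\|Q\|_\infty)\lesssim\delta_i.\tag{9}$$

**Step 4: restore the invariant.** Suppose there is another phase. Let $K'$ be a cell of a block $B'$ in its regular frame, which has level $\theta$. Then $K'$ lies in one subcell of each old block contained in $B'$. Let $p$ be the sum of the corresponding $g_S$, restricted to $K'$. Note that $p\in V_{K'}$.

By (6), $z-p$ on $K'$ equals the contribution of the remaining old blocks, up to $O^*(\theta)$. Each such block lies in a new block $B''\ne B'$, and each cell $K''$ of $B''$ lies in one of its subcells $S(K'')$. By (a) and (b) for the new frame, the average absolute contribution of this old block on $K'$ is at most
$$\sum_{K''}\frac{|K'\cap K''|}{|K'|}\,\alpha_{S(K'')}\lesssim\theta\sum_{K''}|K''|\,\alpha_{S(K'')}\lesssim\theta.$$
Applying $\Pi_{K'}$ and using (a), we obtain $g_{K'}=p+O^*(\theta)$ entrywise.

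Set $e_{K'}=\min_{i\in K'}\delta_i$. By (9) and $(*)$, the vector $g_{K'}$ is definite or has norm $\lesssim\theta+e_{K'}$. By (8), $\sum_{K'}|K'|e_{K'}^2\lesssim\theta F$. This is the invariant for the next phase.

**Step 5: the last phase.** Now $\theta=\eta_*$. Let $g=\sum_{S\text{ positive}}g_S\in W$. By (7), $\|g\|_1\lesssim F$.

Apply (9) to all subcells containing $i$, so that $P(i)=g_i$. If $\|Q\|_\infty\lesssim\delta_i$, then $z_i=g_i+O^*(\theta+\delta_i)$. If $\|P\|_\infty\lesssim\delta_i$, then both $z_i^+$ and $g_i$ are $O^*(\theta+\delta_i)$. In either case $|f_i-g_i|\lesssim\theta+\delta_i$, and therefore
$$|f_i-g_i|^2\lesssim\theta\,|f_i-g_i|+\delta_i^2.$$
Summing over $J$ and using (8) gives $\|f_J-g\|_2^2\lesssim\eta_*F$. ∎

### 3.3 Constructing the coreset

**Lemma 4.** *If $W\subseteq\mathbb R^J$ has dimension at most $|J|/4$, there is a random vector $\xi\in[-1,1]^J\cap W^\perp$ such that $\mathbb E\xi=0$, the expected number of coordinates equal to $-1$ is at least $|J|/4$, and*
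$$\mathbb E\langle\xi,f\rangle^2\le16\operatorname{dist}_2(f,W)^2\quad\text{for all }f\in\mathbb R^J.$$

**Theorem 3.** *Fix $s\ge2$, and let $0<\epsilon<1$. Suppose $\mu_{\mathbf y}(\mathbf X)\le\mu$ and that, apart from one unrestricted column, each row of $\mathbf X$ has at most $s$ non-zero entries. Then there is a random coreset with*
$$\tilde O\big(d(\mu/\epsilon^2)^{1-1/s}+\mu/\epsilon^2\big)$$
*rows and weights of logarithmic bit length that is a for-each $\epsilon$-approximation.*

*Proof.* Definition 1 gives $\mathcal R(\beta)\ge\|\mathbf X\beta\|_1/(2\mu)$. Moreover, $\phi(t)=t^++\phi(-|t|)$ and $|t|/(2\mu)+\phi(-|t|)\ge1/(4\mu)$. Hence
$$n+\|\mathbf X\beta\|_1\le6\mu\,\mathcal L(\beta).\tag{10}$$

Take $\ell=O(\log(nd\mu/\epsilon))$ and large constants $C_2\gg C_1\ge C_0$. Let $\eta_*$ be a power of two within a factor two of $\epsilon^2/(\mu\ell^{C_2})$. Let $D$ be the least power of two with $D^s\eta_*^{s-1}\ge\ell^{C_1}$. Then $D\le1/\eta_*$, and
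$$m=2dD+8/\eta_*$$
is of the claimed size.

We maintain weights $w_i$, initially one. They are multiples of a small number $\gamma$, where $1/\gamma$ is an integer of size $\operatorname{poly}(nd\mu/\epsilon)$. Their sum will stay at most $2n$. Put
$$\mathcal L_w=\sum_iw_i\phi(\mathbf x_i^T\beta),\qquad M_w=\sum_iw_i|\mathbf x_i^T\beta|.$$

**One round.** Suppose $N>m$ weights are non-zero. Multiply each of these rows by its weight. Let $r$ be the residual of the best $\ell_1$ approximation of the unrestricted column by the other columns. If $\beta_0$ is the parameter of that column, then
$$(w_i\mathbf x_i^T\beta)_i=z+\beta_0r,$$
where $z$ is in the span of the other weighted columns. The choice of $r$ gives $\|\beta_0r\|_1\le M_w$, so $\|z\|_1\le2M_w$.

At least $N/2$ rows satisfy both $w_i\le8n/N$ and $|r_i|\le4\|r\|_1/N$. On these rows, $f_i=w_i\phi(\mathbf x_i^T\beta)$ satisfies
$$|f_i-z_i^+|\le w_i+|\beta_0r_i|\le\eta_*(n+M_w).$$
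Apply Theorem 2 to the sparse part of these weighted rows, scaled by $1/\gamma$. Dividing $z$ and $f$ by $2(n+M_w)$ shows that the resulting $J$ and $W$, which do not depend on $\beta$, satisfy
$$\operatorname{dist}_2(f_J,W)^2\lesssim\eta_*(n+M_w)\,\mathcal L_w.\tag{11}$$

Adjoin the vector $w_J$ to $W$. For large $C_1$ the dimension is still at most $|J|/4$. Draw $\xi$ from Lemma 4 and replace $w_i$ by $w_i(1+\xi_i)$ for $i\in J$. This preserves the total weight. Then round each weight, independently and without bias, to a neighboring multiple of $\gamma$.

**Size.** While $N>m$, a round removes a $\gtrsim1$ fraction of the rows in expectation. After $t=\ell^{O(1)}$ rounds, with an exponent independent of $C_1$ and $C_2$, at most $m$ rows remain with probability at least $19/20$. If more remain, output the empty coreset. Choose $\gamma$ so that $t\gamma\le\epsilon/10$. Rounding then keeps the total weight below $2n$.

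**Accuracy.** Fix $\beta$. Both $\mathcal L_w$ and $M_w$ are non-negative martingales. For the analysis, stop when either exceeds $20$ times its initial value. This happens with probability at most $1/10$.

Rounding adds variance at most $\gamma^2\mathcal L(\beta)^2$ per round. By Lemma 4, (10) and (11), the stopped martingale $\mathcal L_w$ has variance at most
$$\big(O^*(t\eta_*\mu)+t\gamma^2\big)\mathcal L(\beta)^2\le\epsilon^2\mathcal L(\beta)^2/10$$
for large $C_2$. By Chebyshev's inequality, the total failure probability is at most $1/20+1/10+1/10<1/3$. ∎

Each stored row takes $\tilde O(1)$ bits. Theorems 1 and 3 therefore give our main conclusion.

**Corollary 1.** *For fixed $s\ge2$ and parameters as in Theorem 1, the for-each space complexity of logistic loss on $s$-sparse data is $\tilde\Theta\big(d(\mu/\epsilon^2)^{1-1/s}\big)$ bits, and coresets attain it.*

## 4 Sparse regression and hypergraph cuts

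**Corollary 2.** *Let $A$ have $s$-sparse rows and let $b$ be any vector, both with polynomially bounded integer entries. Then $\|A\beta-b\|_1$ has a for-each $\epsilon$-approximation using $\tilde O(d/\epsilon^{2-2/s}+1/\epsilon^2)$ bits.*

*Proof.* Stack $[A\ b]$ on its negative. The result has complexity measure one, and its ReLU loss at $(\beta,-1)$ is $\|A\beta-b\|_1$. Apply Theorem 3 and let $t\to\infty$ in (2). ∎

A vector $\beta\in\{0,1\}^d$ *cuts* a hyperedge if it is not constant on that hyperedge. The cut value is the total weight of the hyperedges it cuts.

**Corollary 3.** *Fix $r\ge2$. Every hypergraph on $d$ vertices, with hyperedges of size at most $r$ and polynomially bounded integer weights, has a random reweighted subhypergraph with $\tilde O(d/\epsilon^{2-1/\lfloor r/2\rfloor})$ hyperedges that is a for-each $\epsilon$-approximation of its cut function. For small $\epsilon$ and $d\ge2r\epsilon^{-1/\lfloor r/2\rfloor}$, every for-each sketch needs $\tilde\Omega(d/\epsilon^{2-1/\lfloor r/2\rfloor})$ bits in the worst case.*

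*Proof.* Put $s=2\lfloor r/2\rfloor$. Write each hyperedge as an $r$-tuple, repeating vertices if necessary. For $b\in\{0,1\}^r$, its cut indicator is
$$\operatorname{cut}(b)=2^{1-r}\sum_{\substack{T\subseteq[r]\\|T|\text{ even}}}\Big(1-(-1)^{\sum_{j\in T}b_j}\Big).\tag{12}$$
Each summand depends on at most $s$ coordinates, is invariant under complementation, and vanishes on constant vectors. It is therefore a combination of indicators of pairs $\{q,\mathbf 1-q\}$ with $q\in\{0,1\}^T$ non-constant.

For such a $q$, choose an integer vector $a$ whose only orthogonal Boolean vectors are $0,\mathbf 1,q,\mathbf 1-q$. A generic integer vector orthogonal to $\mathbf 1$ and $q$ will do. Let $a'=\mathbf e_j-\mathbf e_{j'}$ with $q_j\ne q_{j'}$. The indicator of the pair is
$$\tfrac12|\langle a+a',b_T\rangle|+\tfrac12|\langle a-a',b_T\rangle|-|\langle a,b_T\rangle|.$$
Thus $\operatorname{cut}(b)$ is a fixed linear combination of positive parts of $O_r(1)$ integer linear forms. Each form is $s$-sparse and vanishes on constant vectors, so its magnitude is $O_r(\operatorname{cut}(b))$.

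Run the proof of Theorem 3 with $\mu=1$, starting from the given weights and enlarging $m$ by a polylogarithmic factor. In each round, apply Theorem 2 to these forms in succession, each time on the rows retained by the previous application, with $f=z^+$. Let $W$ be the sum of the resulting subspaces, restricted to the final row set. The vector of weighted cut indicators has squared distance from $W$ at most $O^*(\eta_*)$ times the squared cut value. This replaces (11), and the rest of the argument is unchanged.

For the lower bound, use the construction of Theorem 1 with $M=1$ and with $c'$ depending on $r$. Regard row $v$ as a hyperedge of size $s$ and weight $3G+g(v)$. To recover the sign at frequency $\rho$, assign to vertex $v_l$ of group $l$ the bit $\langle\rho_l,v_l\rangle+\tau_l\bmod2$, for each $\tau\in\{0,1\}^s$. Since $s$ is even, (12) with $s$ in place of $r$ shows that the sum of these cut values, with signs $(-1)^{|\tau|}$, is $-2H\sigma(\rho)$ plus a known term. Each cut value is $O(GH)$, so the sign can be recovered. Disjoint copies and INDEX finish the proof as before. ∎

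## 5 Future work

The exponent of the logarithm in Theorem 3 grows with $s$, and we have not tried to optimize it. Theorem 1 leaves room for savings whenever $s=o(\log(\mu/\epsilon))$. An upper bound covering that whole range would also be a step towards a practical construction.

Our bounds match for $d\ge2s(\mu/\epsilon^2)^{1/s}$. For smaller $d$, the geometry of the coefficients should give further savings, as it does in constant dimension [14].

Finally, our guarantee concerns queries chosen independently of the coreset, so it does not justify minimizing the coreset loss. The space needed on sparse data for a limited number of adaptive queries remains to be determined.

## Appendix A: Preliminaries

**INDEX** [17]. A randomized data structure that stores a uniform string of $k$ bits and recovers a uniformly chosen bit with probability at least $2/3$ uses $\Omega(k)$ bits.

**Hoeffding's inequality** [4]. A sum of $H$ independent uniform signs exceeds $G$ in absolute value with probability at most $2e^{-G^2/(2H)}$.

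**Gaussian facts.** Let $\zeta$ be a standard Gaussian vector. If $\psi$ is real-valued and $L$-Lipschitz, then $\operatorname{Var}\psi(\zeta)\le L^2$ (the Gaussian Poincaré inequality [4]). If $\Psi$ is a Lipschitz vector field, integration by parts gives $\mathbb E\langle\zeta,\Psi(\zeta)\rangle=\mathbb E\operatorname{div}\Psi(\zeta)$.

**Maximal inequality.** A non-negative martingale ever exceeds $t$ times its initial value with probability at most $1/t$.

## Appendix B: Proofs

### Proof of Lemma 1

Split the cells of each block $B$ into pieces of size at most $c_B$. This adds at most $N/c_B$ cells. If there is one block, put $\kappa=0$.

Otherwise, for each row take the largest value of $|K\cap K'|/(c_Bc_{B'})$ over pairs of its cells, and round it up to a power of two. There are $O(\ell)$ possible values and at most $s^2$ pairs. Keep the rows with the most common combination of value $\kappa$ and maximizing pair $B,B'$. Property (b) now holds. Each surviving intersection for that pair previously had at least $\kappa c_Bc_{B'}/2$ rows, which gives (c).

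If $\kappa>\eta$, merge $B$ and $B'$. By (c) and (4), the result is a frame at level $\eta$, and we repeat the procedure. After fewer than $s$ merges we have $\kappa\le\eta$. When $\eta=1/D$, all cells have size at most $D$, so $\kappa\le1/D$ immediately.

It remains to enforce (a). Let $h$ be a large power of $\ell$. Repeatedly perform either of the following deletions, removing the affected rows from all blocks:

1. Delete a cell of a block $B$ that has fewer than $c_B/h$ rows.
2. Delete a row $i$ with $(\Pi_K)_{ii}>h/c_B$ in a current cell $K$ of $B$.

The first rule removes $\lesssim N/h$ rows in total.

For the second, consider the Gram matrix of the coefficient vectors $(a_{il})_{l\in B}$, $i\in K$. The product of its non-zero eigenvalues is a positive integer, being a sum of principal minors, and is at most $(sN\Delta^2)^s$. Deleting row $i$ either lowers the rank or multiplies this product by $1-(\Pi_K)_{ii}$. The rank drops at most $s$ times. Hence each cell triggers the second rule $O_s(1+\ell c_B/h)$ times.

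Altogether we delete $\lesssim N/h+N/\Lambda$ rows, with a hidden factor independent of $h$. This is at most half the current rows when $h$ and $C_0$ are large enough. At termination, $|K|\ge c_B/h$ and
$$|(\Pi_K)_{ij}|\le\sqrt{(\Pi_K)_{ii}(\Pi_K)_{jj}}\le h/|K|.$$
Deletions preserve (b) and (c). ∎

### Proof of Lemma 2

Let $V\subseteq\mathbb R^J$ be the sum of the ranges of the $\Pi_B$. Every $(A\beta)_J$ lies in $V$. Put $U=I-\sum_B\Pi_B$, which maps $V$ into $V$. By Markov's inequality, it suffices to prove
$$\sum_{i\in J}\ \max_{z\in V,\ \|z\|_1\le1}(Uz)_i\ \lesssim\ \kappa|J|.\tag{13}$$
Let the $i$-th column of a matrix $Z$ attain the $i$-th maximum. The left side of (13) equals $\operatorname{tr}(UZ)$.

By (a), each $\Pi_B$ has absolute column sums $\lesssim1$, and so does each product $\Pi_B\Pi_{B'}$. For $B\ne B'$, (a) and (b) show that every entry of this product is $O^*(\kappa)$. Since
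$$U-U^2=-\sum_{B\ne B'}\Pi_B\Pi_{B'},$$
we have $|\operatorname{tr}((U-U^2)Z)|\lesssim\kappa|J|$. It remains to bound $\operatorname{tr}(U^2Z)$.

**A change of inner product.** Let $\Gamma=h^{-1}(|Z|+\sum_B|\Pi_B|)$, with entrywise absolute values, where $h\lesssim1$ makes all column sums at most $1/2$. The vector $\omega=\sum_{k\ge0}\Gamma^k\mathbf 1$ satisfies
$$\omega_i\ge1,\qquad\sum_i\omega_i\le2|J|,\qquad\Gamma\omega\le\omega.$$
For the rest of the proof, all norms refer to the inner product $\sum_iz_iz_i'/\omega_i$. If $|Y|\le h\Gamma$ entrywise, Cauchy–Schwarz gives
$$(Yz)_i^2\le h\,\omega_i\sum_j|Y_{ij}|\,z_j^2/\omega_j,$$
and thus $\|Y\|\le h$. Therefore $Z$, the $\Pi_B$ and $U$ all have operator norm $\lesssim1$.

For $Y=\Pi_B\Pi_{B'}$ with $B\ne B'$, the Hilbert–Schmidt norm satisfies
$$\|Y\|_{\rm HS}^2=\sum_{i,j}Y_{ij}^2\,\frac{\omega_j}{\omega_i}\lesssim\kappa\sum_j\omega_j\sum_i|Y_{ij}|\lesssim\kappa|J|.\tag{14}$$

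**The restriction of $U$ to $V$.** Let $\mathcal H$ be the external orthogonal direct sum of the ranges of the $\Pi_B$. For $p=(p_B)\in\mathcal H$, define
$$Tp=\sum_Bp_B,\qquad(Ep)_B=\sum_{B'\ne B}\Pi_B\Pi_{B'}p_{B'}.$$
Then $T$ maps $\mathcal H$ onto $V$ and $\|T\|\le\sqrt s$. By (14), $\|E\|_{\rm HS}^2\lesssim\kappa|J|$. Moreover,
$$(\Pi_BTp)_B=p+Ep,\qquad UT=-TE.$$

Let $\mathcal H_1$ be spanned by the right singular vectors of $E$ with singular value at most $1/2$. Its codimension is at most $4\|E\|_{\rm HS}^2$. For $p\in\mathcal H_1$,
$$\|p\|\le2\|p+Ep\|\lesssim\|Tp\|.$$
Thus $T|_{\mathcal H_1}$ has an inverse of norm $\lesssim1$ on $V_1=T\mathcal H_1$. From $UT=-TE$ we get $\|U|_{V_1}\|_{\rm HS}^2\lesssim\kappa|J|$.

The orthogonal complement of $V_1$ in $V$ has dimension $\lesssim\kappa|J|$, and $\|U\|\lesssim1$. Hence $\|U|_V\|_{\rm HS}^2\lesssim\kappa|J|$.

Finally, the range of $U^2Z$ lies in $V$, so its trace can be computed on $V$:
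$$|\operatorname{tr}(U^2Z)|\le\|U|_V\|_{\rm HS}^2\,\|Z\|\lesssim\kappa|J|.$$
This proves (13). ∎

### Proof of Lemma 3

Fix a cell $K$ of a block $B$. Take a matrix whose columns are an orthonormal basis of $V_K$, and let $b_i$ be $\sqrt{|K|}$ times its $i$-th row. By (a), $\|b_i\|_2\lesssim1$. Every $g\in V_K$ has the form $g(i)=\langle b_i,\lambda\rangle$ with $\|\lambda\|_2\le\|g\|_\infty$.

Because $u_K\in V_K$, the points $b_i/u_K(i)$ lie in an affine space of dimension at most $|B|-1$. In that space take nested dyadic grids of side $\theta/\eta$, for all powers of two $\theta\in[\max(\kappa,\eta_*),\eta]$. The grid for $\theta$ divides $K$ into $\lesssim(\eta/\theta)^{|B|-1}$ subcells, each satisfying (e). The total number of subcells of $B$ is therefore $\lesssim N/c_B(\theta)$.

Call a row *uncrowded at $\theta$* if every two of its subcells, from distinct blocks $B,B'$, intersect in at most $c_{B\cup B'}(\theta)$ rows. By (b) and (4), every row is uncrowded at $\eta$. Assign to each row of $J'$ the least level at which it is uncrowded, and keep the rows with the most common level $\theta$. This loses a factor $O(\ell)$.

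We verify (f) when $\theta>\eta_*$. There are then at least two blocks.

- Suppose $\theta>\kappa$. Every retained row is crowded at $\theta/2$ for some pair of blocks. Keep the rows with the most common pair $B,B'$. Since the grids are nested, each of these rows lies in a level-$\theta$ intersection that originally had more than $c_{B\cup B'}(\theta/2)$ rows. There are $\lesssim N/c_{B\cup B'}(\theta)$ such intersections.
- Suppose $\theta=\kappa$. For the pair in (c), the number of non-empty intersections of subcells is
$$\lesssim\frac{N}{\theta\,c_B(\eta)\,c_{B'}(\eta)}\Big(\frac\eta\theta\Big)^{|B|+|B'|-2}=\frac N{c_{B\cup B'}(\theta)}.$$

In either case, merging the pair gives a frame at level $\theta$.

Finally, repeatedly delete subcells with fewer than $c_B(\theta)/h$ remaining rows. For a sufficiently large power $h$ of $\ell$, this removes at most half the rows. It preserves (e) and (f). The remaining rows are uncrowded, so (4) gives
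$$|S\cap S'|\le\theta\,c_B(\theta)\,c_{B'}(\theta)\le h^2\theta\,|S||S'|,$$
which is (d). ∎

### Proof of Lemma 4

Let $\zeta$ be a standard Gaussian vector, and let $\xi$ be the Euclidean projection of $4\zeta$ onto the polytope $[-1,1]^J\cap W^\perp$. The distribution of $\xi$ is symmetric, so $\mathbb E\xi=0$.

Projection onto a convex set is $1$-Lipschitz, and $\xi\perp W$. Hence $\langle\xi,f\rangle$ is a $4\operatorname{dist}_2(f,W)$-Lipschitz function of $\zeta$. The Poincaré inequality gives the variance bound.

Let $k$ be the number of coordinates with $|\xi_i|=1$. Almost everywhere, the derivative of the projection map is the orthogonal projection onto the direction space of the smallest face containing $\xi$. That face has dimension at least $|J|-\dim W-k$. Gaussian integration by parts gives
$$4\,\mathbb E\big(|J|-\dim W-k\big)\le\mathbb E\langle\zeta,\xi\rangle\le\mathbb E\|\zeta\|_1\le|J|.$$
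Thus $\mathbb Ek\ge|J|/2$. By symmetry, at least $|J|/4$ coordinates equal $-1$ in expectation. ∎
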